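# Exact Stationarity and Moment Regions for Joint Autoregressive Quantile–Expected Shortfall Models with Nonnegative Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** A joint autoregression for the quantile and the expected shortfall leaves most of the conditional distribution unspecified, so its coefficients do not define a process. We ask what they imply about stationarity and moments. We treat stable recursions of any order that have positive intercepts and nonnegative impulse responses to past losses and gains. When the shortfall recursion dominates the quantile recursion, a stationary solution with a finite $p$th moment exists if and only if $p<\operatorname{median}(\kappa_E,1,\kappa_Q)$. The index $\kappa_Q$ is computed from the quantile recursion alone, and $\kappa_E$ from the shortfall recursion alone. For recursions in absolute returns, under slightly stronger domination, we also find the exact condition for *every* solution in a nonparametric class to have bounded $p$th moments. For $p\le1$ the class contains all solutions that are conditionally symmetric and unimodal about zero, and for $p>1$ it also restricts the standardized exceedances. Finally, for $p\ge1$, we settle existence without domination in the first-order symmetric absolute value model, off one hyperplane, when the two shortfall slopes sum to more than one.

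## 1 Introduction

The regulatory move from Value-at-Risk to expected shortfall (ES) has created a demand for time series models that describe both measures without specifying a full distribution. Let $Y_t$ be a return, $\mathcal H_t$ the information available before it is observed, and $F_t$ its conditional distribution function. Write $F_t^{-1}(u)=\inf\{y:F_t(y)\ge u\}$. For a level $\tau\in(0,1)$, the conditional Value-at-Risk and ES, expressed as losses, are

$$
v_t=-F_t^{-1}(\tau),\qquad w_t=-\frac1\tau\int_0^\tau F_t^{-1}(u)\,du. \tag{1.1}
$$

They always satisfy $v_t\le w_t$.

Engle and Manganelli (2004) introduced autoregressions for $v_t$. After Fissler and Ziegel (2016) showed that the pair (1.1) is elicitable, joint dynamic models were developed by Taylor (2019), Patton et al. (2019) and Gatta et al. (2024). Cai et al. (2026) give $v_t$ and $w_t$ two separate recursions with unrelated coefficients, and estimate them in two steps. Their theory assumes stationarity, ergodicity and six finite moments.

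These assumptions concern a process that feeds back into its own risk measures, and it is not clear that a given pair of recursions permits them. This leads to three questions:

1. For which coefficients does some stationary process, with a given number of moments, obey both recursions?
2. For which coefficients is every process of reasonable conditional shape stable?
3. What happens when the two separately fitted recursions are not ordered?

The existing stationarity results that we know of start from a fully specified conditional law. For GARCH-type models with independent innovations, the exact conditions come from products of random matrices (Kesten, 1973; Nelson, 1990; Bougerol and Picard, 1992). Hecq and Sun (2021) discuss root conditions for quantile recursions that are linear in signed returns, and Zhu et al. (2023) give sufficient conditions for a quantile GARCH process. Both prescribe the coefficients at every quantile level. Bellini et al. (2014) compare GARCH processes whose independent innovations are stochastically ordered. In our problem only one level is modelled, and the rest of the conditional law may depend on the past in any way.

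This paper makes three contributions, all for recursions with positive intercepts and nonnegative impulse responses. First, we answer question 1 for all lag orders when the ES recursion dominates the quantile recursion. Strict stationarity and moments of order below one are decided by the quantile equation alone. Moments of order one and above are decided by the ES equation alone. Second, we answer question 2 for recursions in absolute returns, under slightly stronger domination, by finding a least favourable process in a shape-restricted class. This gives a condition on the coefficients that ensures geometric ergodicity for every Markov solution in the class whose densities are locally bounded below. Third, we answer question 3 for moments of order at least one in the first-order symmetric absolute value model, under the coefficient restrictions of Theorem 3. There the quantile equation matters again when the ES is less persistent than the quantile.

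Section 2 describes the model, and Section 3 constructs the benchmark processes. Section 4 states the main results, and Section 5 applies them to published estimates. Section 6 lists what remains open. All proofs are in the supplementary material that follows.

## 2 The Joint Model and Its Solutions

Write $y^-=\max(-y,0)$ and $y^+=\max(y,0)$, and fix a power $r\ge1$. Solving two stable autoregressions driven by lagged losses and gains gives

$$
\begin{aligned}
v_t^r&=a_0+\sum_{j\ge1}\{a_j^-(Y_{t-j}^-)^r+a_j^+(Y_{t-j}^+)^r\},\\
w_t^r&=c_0+\sum_{j\ge1}\{c_j^-(Y_{t-j}^-)^r+c_j^+(Y_{t-j}^+)^r\}.
\end{aligned}\tag{2.1}
$$

Throughout, $a_0,c_0>0$. The four impulse responses $a^\pm,c^\pm$ are nonnegative, and they are the Taylor coefficients of rational functions without poles in the closed unit disc. Individual autoregressive coefficients may be negative, and cross lags as in Gatta et al. (2024) are allowed. The symmetric absolute value and asymmetric slope models of Cai et al. (2026) have $r=1$, and their GARCH model has $r=2$.

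**Example 1 (First-order model).** Let $\omega,\omega',a,c>0$ and $b,d\in(0,1)$, and set

$$
v_{t+1}^r=\omega+b\,v_t^r+a|Y_t|^r,\qquad w_{t+1}^r=\omega'+d\,w_t^r+c|Y_t|^r. \tag{2.2}
$$

Then $a_0=\omega/(1-b)$, $a_j^\pm=ab^{j-1}$, $c_0=\omega'/(1-d)$ and $c_j^\pm=cd^{j-1}$.

We next put (2.1) in state space form. Let $\mathbf k^\pm=((a_j^\pm,c_j^\pm))_{j\ge1}$, viewed as sequences in $\mathbb R^2$, and let $L$ be the shift that deletes the first term. Let $V$ be the span of $\{L^j\mathbf k^\pm:j\ge0\}$, and $K$ the closed convex cone generated by the same set. By rationality, $m=\dim V$ is finite and $\|L^n\|$ decays geometrically. We give $V$ the $\ell_1$ norm, which is additive on $K$. Denoting the first term of $S\in V$ by $(\ell_q(S),\ell_e(S))$, the model becomes

$$
S_{t+1}=LS_t+(Y_t^-)^r\mathbf k^-+(Y_t^+)^r\mathbf k^+,\qquad v_t^r=a_0+\ell_q(S_t),\quad w_t^r=c_0+\ell_e(S_t). \tag{2.3}
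$$

A *solution* is a process $(S_t,Y_t)_{t\ge1}$ that satisfies (1.1) and (2.3) for some filtration, where $S_1\in K$ is $\mathcal H_1$-measurable and $Y_t$ is $\mathcal H_{t+1}$-measurable. It is *stationary* if $(S_t,Y_t)$ is strictly stationary.

A *regular kernel* is a measurable family of densities $f(y\mid S)$, $S\in K$, that have the quantile and ES prescribed by $S$ and are bounded away from zero on bounded subsets of $\mathbb R\times K$. Such a kernel makes $S_t$ a Markov chain. We call it *$p$-ergodic* if the chain has a unique stationary law, and under that law $Y_t$ is geometrically $\beta$-mixing with $\mathbb E|Y_t|^p<\infty$.

**Assumption 1 (Domination).** $a_0<c_0$, and $a_j^\pm\le c_j^\pm$ for all $j\ge1$.

Apart from the strictness of its first inequality, this assumption is forced whenever the conditional densities are positive.

**Proposition 2.1.** *If some solution has conditional laws with support $\mathbb R$, then $a_0\le c_0$ and $a_j^\pm\le c_j^\pm$ for all $j\ge1$.*

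In Example 1, full support therefore requires $b\le d$. The ES must be at least as persistent as the quantile.

## 3 Methodology

We compare an arbitrary solution with benchmark processes driven by independent variables. Assumption 1 is in force in this section.

### 3.1 Three Benchmark Processes

Let $(\sigma_t,\xi_t,\eta_t)$ be i.i.d., with $\sigma_t\in\{-,+\}$ and $\xi_t,\eta_t\ge0$. A benchmark follows (2.3), where $Y_t$ has sign $\sigma_t$ and

$$
|Y_t|^r=\xi_tv_t^r+\eta_t(w_t^r-v_t^r).
$$

Its state obeys the affine recursion

$$
S_{t+1}=A_tS_t+G_t\mathbf k^{\sigma_t},\qquad A_t=L+\mathbf k^{\sigma_t}\{\xi_t\ell_q+\eta_t(\ell_e-\ell_q)\}, \tag{3.1}
$$

with $G_t=\xi_ta_0+\eta_t(c_0-a_0)$. Let $B_t$ be i.i.d. Bernoulli$(\tau)$. We use three benchmarks.

- **Benchmark Q** has $(\sigma_t,\xi_t,\eta_t)=(-,B_t,0)$, so that $Y_t=-B_tv_t$.
- **Benchmark E** has $(\sigma_t,\xi_t,\eta_t)=(-,B_t,B_t)$, so that $Y_t=-B_tw_t$.
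- **Benchmark H** is defined for $r=1$, $\tau<1/2$ and a reference variable $H\ge0$ with mean one. The sign is an independent fair coin. With $U$ uniform on $(0,1)$, the pair $(\xi_t,\eta_t)$ is distributed as $(U,0)$ with probability $1-2\tau$, and as $(1,H)$ otherwise.

The first two benchmarks are not themselves solutions. They are limits of two ways to keep a solution small. A convex function of the loss is minimized when every exceedance equals $w_t$. A concave function is minimized when almost every exceedance equals $v_t$ and the ES is met through very rare, very large losses.

### 3.2 Moment Exponents

For each benchmark, define

$$
\rho(p)=\inf_{n\ge1}\big(\mathbb E\|A_n\cdots A_1\|^{p/r}\big)^{1/n},
$$

and denote the three versions by $\rho_Q$, $\rho_E$ and $\rho_H$. For an impulse response $k=(k_j)$, put

$$
Z_t(k)=B_t\Big\{1+\sum_{j=1}^{t-1}k_jZ_{t-j}(k)\Big\},\qquad
\kappa(k)=\sup\Big\{p>0:\sup_t\mathbb E Z_t(k)^{p/r}<\infty\Big\},
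$$

where $\sup\emptyset=0$. Let $\kappa_Q=\kappa(a^-)$ and $\kappa_E=\kappa(c^-)$. Assumption 1 gives $\kappa_E\le\kappa_Q$. When started from $S_1=0$, benchmarks Q and E have $|Y_t|^r=a_0Z_t(a^-)$ and $|Y_t|^r=c_0Z_t(c^-)$, respectively.

**Proposition 3.1.** *Under Assumption 1, start any of the three benchmarks from $S_1=0$.*

1. *For $p>0$, with $\mathbb EH^p<\infty$ in the case of benchmark H, $\sup_t\mathbb E|Y_t|^p<\infty$ if and only if $\rho(p)<1$.*
2. *The sequence $\{S_t\}$ is tight if and only if $\rho(p)<1$ for some $p\in(0,1]$.*
3. *We have $\rho_Q(p)<1$ if and only if $p<\kappa_Q$, and $\rho_E(p)<1$ if and only if $p<\kappa_E$.*

Since $\kappa(k)$ involves only one impulse response, it can be computed in a model where all four responses equal $k$. In Example 1 the matrices are then scalars, and

$$
\begin{aligned}
p<\kappa_Q&\iff\tau(a+b)^{p/r}+(1-\tau)b^{p/r}<1,\\
p<\kappa_E&\iff\tau(c+d)^{p/r}+(1-\tau)d^{p/r}<1.
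\end{aligned}\tag{3.2}
$$

## 4 Theoretical Results

### 4.1 When Some Solution Is Stationary

Define $\kappa^*=\operatorname{median}(\kappa_E,1,\kappa_Q)$.

**Theorem 1.** *Under Assumption 1, the following are equivalent for every $p>0$.*

- *(a) Some solution satisfies $\sup_t\mathbb E|Y_t|^p<\infty$.*
- *(b) $p<\kappa^*$.*
- *(c) There is a $p$-ergodic regular kernel whose densities are infinitely differentiable in $y$.*

*Moreover, a stationary solution exists if and only if $\kappa_Q>0$.*

Condition (b) reads $p<\kappa_Q$ when $p<1$, and $p<\kappa_E$ when $p\ge1$. The responses to gains play no part. The equivalence of (a) and (c) shows that requiring smooth positive densities and geometric mixing does not shrink the region.

In Example 1, under Assumption 1, a stationary solution exists exactly when

$$
(a+b)^\tau b^{1-\tau}<1,
$$

however large the ES slope $c$ may be. If $c+d>1$, then $\kappa^*$ is finite and every stationary solution is heavy tailed. If $r=1$ and $b+\tau a<1<d+\tau c$, then $\kappa^*=1$. In that region every moment order below one is attainable, but no stationary solution has a finite mean, even though the conditional ES is finite at all times.

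The theorem also covers the quantile autoregression taken by itself.

**Corollary 4.1.** *Impose only the first equation of (2.1). Then a stationary solution with $\mathbb E|Y_t|^p<\infty$ exists if and only if $p<\kappa_Q$.*

### 4.2 When Every Solution Is Stable

Let $r=1$ and $\tau<1/2$. Without a shape restriction, no coefficients in Example 1 guarantee stability. Indeed, placing the mass $1-\tau$ at a large multiple of $v_t$ makes $v_t$ diverge exponentially.

Let $\mathcal U$ be the class of solutions that satisfy, almost surely for every $t$:

- **(U1)** $F_t$ is convex on $(-\infty,0)$, and $F_t(0-)\le1/2$.
- **(U2)** $\mathbb P(Y_t>y\mid\mathcal H_t)\le\mathbb P(Y_t<-y\mid\mathcal H_t)$ for all $y>0$.

Every law that is symmetric and unimodal about zero qualifies. Left skewness is allowed, and the shape may vary arbitrarily with the past.

For higher moments we use the residual $\zeta_t=(Y_t+v_t)/(w_t-v_t)$ of Cai et al. (2026). Let $\mathcal U_{p,H}$ be the subclass of $\mathcal U$ in which also:

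- **(U3)** $\mathbb E\{(x-\zeta_t)^p\mid\zeta_t\le0,\mathcal H_t\}\le\mathbb E(x+H)^p$ for all $x\ge0$.

For integer $p$, it suffices that the first $p$ conditional moments of the standardized exceedance $-\zeta_t$ do not exceed those of $H$.

**Assumption 2.** The variable $H$ has mean one and a bounded nonincreasing density $h$ on $(0,\infty)$. With $\chi=1+2\tau h(0+)/(1-2\tau)$, we have $c_0\ge\chi a_0$ and $c_j^\pm\ge\chi a_j^\pm$ for all $j\ge1$.

Assumption 2 implies Assumption 1. At $\tau=0.05$, $\chi$ is about $1.06$ for uniform $H$ and $1.11$ for exponential $H$.

**Theorem 2.** *Let $r=1$ and $\tau<1/2$, and let Assumption 2 hold.*

1. *Let $p>0$ and $\mathbb EH^p<\infty$. Every solution in $\mathcal U_{p,H}$ with nonrandom $S_1$ satisfies $\sup_t\mathbb E|Y_t|^p<\infty$ if and only if $\rho_H(p)<1$. In that case every regular kernel that satisfies (U1)–(U3) is $p$-ergodic.*
2. *Let $H$ be uniform on $(0,2)$. Then $\mathcal U_{p,H}=\mathcal U$ for all $p\le1$. Every solution in $\mathcal U$ has a tight state sequence if and only if $\rho_H(p)<1$ for some $p\in(0,1]$.*
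3. *With $\bar a=\sum_{j\ge1}(a_j^-+a_j^+)$ and $\bar c=\sum_{j\ge1}(c_j^-+c_j^+)$, the inequality $\rho_H(1)<1$ is equivalent to*

$$
\tau\,\bar c+\frac{1-2\tau}{4}\,\bar a<1. \tag{4.1}
$$

Inequality (4.1) plays the role that $\alpha+\beta<1$ plays for GARCH. It involves only the level and the coefficients, and it cannot be relaxed over $\mathcal U$.

**Remark 4.1.** Such a guarantee needs the ES equation. Impose only the first equation of (2.2), with $r=1$. Take $Y_t/v_t$ symmetric, with absolute value uniform on $(0,1)$ with probability $1-2\tau$ and uniform on $(1,R)$ otherwise. For large $R$ this law is unimodal and $\mathbb E\log(b+a|Y_t|/v_t)>0$. Hence every such quantile equation has an explosive symmetric unimodal solution.

### 4.3 Recursions That Are Not Ordered

Separate estimation of the two equations does not enforce Assumption 1. We now drop it in Example 1 with $r=1$.

Suppose that $a+b<c+d$ and $b>d$, so that $c>a$. Define

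$$
z=b+\frac{a(b-d)}{c-a},\qquad
\Phi_B(u,w)=\big(u',\ \max\{(d+cB)w,\ u'\}\big),\quad u'=bu+(z-b)w.
$$

Let $M_n$ be the second coordinate of $\Phi_{B_n}\circ\cdots\circ\Phi_{B_1}(1,1)$, and put $\tilde\rho(p)=\inf_n(\mathbb EM_n^p)^{1/n}$.

**Theorem 3.** *Consider (2.2) with $r=1$ and $c+d>1$, and let $p\ge1$.*

1. *If $a+b>c+d$, there is no solution, stationary or otherwise.*
2. *If $a+b<c+d$ and $b\le d$, a stationary solution with $\mathbb E|Y_t|^p<\infty$ exists if and only if $\tau(c+d)^p+(1-\tau)d^p<1$.*
3. *If $a+b<c+d$ and $b>d$, such a solution exists if and only if $\tilde\rho(p)<1$. Moreover,*

$$
z^p\le\tilde\rho(p)\le\tau(c+d)^p+(1-\tau)z^p. \tag{4.2}
$$

The intercepts do not enter these conditions. In part 3, a long calm spell after a large loss would push $w_t$ below $v_t$. The process must therefore keep producing returns large enough to prevent the crossing. Its effective persistence is $z$, which exceeds both autoregressive coefficients. By (4.2), no stationary solution has a finite mean when $z\ge1$, that is, when $a/(1-b)\ge c/(1-d)$.

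## 5 Implications for Fitted Stock Index Models

We evaluate the conditions at the rounded ES estimates in Table 4 of Cai et al. (2026), where $\tau=0.05$. Sampling error is ignored. That table does not report the quantile coefficients, so we give the threshold for $\bar a/\bar c$ below which (4.1) holds.

| Index and model | $\bar c$ | Threshold for $\bar a/\bar c$ |
|---|---|---|
| Hang Seng, symmetric, one or two lags | 4.00 | 0.889 |
| Dow Jones, symmetric, two lags | 4.12 | 0.857 |
| Dow Jones, asymmetric, two lags | 3.85 | 0.933 |

For comparison, the ratio of Value-at-Risk to ES at this level is $0.80$ for the normal law and $0.70$ for the Laplace law.

The one-lag Hang Seng fit has $c=0.2$ and $d=0.9$, and (3.2) gives $31<\kappa_E<32$. Thus six moments are attainable. To see whether they are guaranteed, suppose for illustration that $v_t=0.75w_t$, and take $H$ exponential. Then

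$$
\rho_H(p)=0.9\,\mathbb E(0.9+0.15U)^p+0.1\,\mathbb E(1.05+0.05H)^p,
$$

which is $0.980$ at $p=6$ and $1.006$ at $p=8$. A log-concave law on $(0,\infty)$ with mean one has $k$th moment at most $k!$ (Barlow and Proschan, 1975). Hence every regular kernel with log-concave densities symmetric about zero is $6$-ergodic at these coefficients.

The conclusion is sensitive to the persistence of the quantile. Keep $a=0.15$ and raise $b$ from $0.90$ to $0.93$. Then $z=1.02$, and no stationary solution has a finite mean. For $b>0.95$ there is no solution at all.

## 6 Discussion

Under their respective assumptions, Theorems 1 and 2 give two exact boundaries for a moment condition. Beyond the first, the condition contradicts the model. Within the second, it holds throughout a nonparametric class. Between them, it depends on features of the conditional law that the model does not specify.

Several cases remain open. We have not treated exogenous regressors in the recursions, negative impulse responses, or a Value-at-Risk that changes sign. Theorem 2 is limited to $r=1$. Theorem 3 does not cover higher lag orders, $r>1$, $p<1$, $c+d\le1$, or the hyperplane $a+b=c+d$.

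---

# Supplementary Material

## S1 Preliminaries

Put $s=p/r$. The constants $C<\infty$ and $\lambda\in(0,1)$ may change from line to line. Write $S\preceq S'$ if $S'-S\in K$. The norm is monotone on $K$ for this order.

The functional $N(X)=(\mathbb E|X|^s)^{\min(1,1/s)}$ is subadditive, and it is multiplicative over independent factors. Suppose that $S_{t+1}=A_tS_t+\mathbf g_t$, where the pairs $(A_t,\mathbf g_t)$ are i.i.d. with finite $s$th moments and independent of $S_1$. If $\mathbb E\|A_n\cdots A_1\|^s<1$ for one $n$, these moments decay geometrically by submultiplicativity. Applying $N$ to the iterated recursion then gives

$$
\mathbb E(\|S_{n+1}\|^s\mid S_1)\le C\lambda^n\|S_1\|^s+C\qquad(n\ge1). \tag{S.1}
$$

**Lemma S1.** *A regular kernel is $p$-ergodic if it satisfies (S.1) from every initial state and $\int|y|^pf(y\mid S)\,dy\le C(1+\|S\|^s)$.*

*Proof.* We use Harris' theorem in the form of Hairer and Mattingly (2011). Suppose that a Markov kernel $P$ satisfies $P\mathcal V\le\mathcal V/2+C$ for some $\mathcal V\ge0$. Suppose also that on each sublevel set of $\mathcal V$, the measures $P(S,\cdot)$ dominate a common nonzero measure. Then $P$ has a unique invariant law $\mu$, with $\int\mathcal V\,d\mu<\infty$ and $\|P^k(S,\cdot)-\mu\|_{TV}\le C\lambda^k\{1+\mathcal V(S)\}$.

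Let $P$ be the $n$-step kernel of $S_t$ and $\mathcal V=\|\cdot\|^s$. By (S.1), the first condition holds for some $n\ge2m$. For the second, define $J:\mathbb R^n\to V$ by

$$
Jx=\sum_{j=0}^{m-1}x_jL^j\mathbf k^-+\sum_{j=m}^{n-1}x_jL^j\mathbf k^+.
$$

By the Cayley–Hamilton theorem, the range of $J$ contains $L^j\mathbf k^-$ for all $j\ge0$ and $L^j\mathbf k^+$ for all $j\ge m$. Hence $L^n=J\Gamma$ for a linear map $\Gamma:V\to\mathbb R^n$.

Consider the event that $Y_{n-j}$ is negative for $0\le j<m$ and positive for $m\le j<n$. On this event $S_{n+1}=J(x+\Gamma S_1)$, where $x_j=|Y_{n-j}|^r$. Let $S_1$ range over a bounded set, on which $\|\Gamma S_1\|_\infty\le R$. If $x+\Gamma S_1\in[R+1,R+2]^n$, then $x\in[1,2R+2]^n$. The intermediate states are then bounded, so the density of $x$ on the event is bounded below, uniformly in $S_1$. Therefore $P(S_1,\cdot)$ dominates a fixed multiple of the image under $J$ of Lebesgue measure on $[R+1,R+2]^n$.

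The one-step image of $\mu$ is also $P$-invariant, so it equals $\mu$. Integrating the total variation bound against $\mu$ gives geometric $\beta$-mixing of $S_t$. This passes to $Y_t$, because the conditional law of $(Y_i)_{i\ge t}$ given the past depends only on $S_t$. The last hypothesis gives $\mathbb E|Y_t|^p<\infty$. ∎

## S2 Proofs of the Propositions

**Proof of Proposition 2.1.** Fix a point in the support of $S_1$. Given $\mathcal H_1$, the vector $(Y_1,\dots,Y_n)$ enters every open box with positive probability. The nonnegative variable $w_{n+1}^r-v_{n+1}^r$ is a continuous function of $(S_1,Y_1,\dots,Y_n)$. At the chosen point, this function is therefore nonnegative on all of $\mathbb R^n$.

Sending one coordinate to $\pm\infty$, with the others zero, gives $a_j^\pm\le c_j^\pm$. Setting all coordinates to zero and letting $n\to\infty$ gives $a_0\le c_0$. ∎

**Proof of Proposition 3.1.** The "if" statements in parts 1 and 2 follow from (S.1). For the converses, put $\Pi_n=A_1\cdots A_n$. Each $A_t$ preserves $K$, and $A_tS\succeq LS$ for $S\in K$. Reversing time in (3.1) shows that $\|S_{n+1}\|$ has the law of the $n$th partial sum of

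$$
\sum_{i\ge1}G_i\|\Pi_{i-1}\mathbf k^{\sigma_i}\|. \tag{S.2}
$$

Let $\varsigma$ be any sign used by the benchmark. Then $\mathbb P(\sigma_1=\varsigma,G_1>\epsilon)>0$ for some $\epsilon>0$.

In part 1, (2.3) and the decay of $\|L^n\|$ show that $\mathbb E\|S_t\|^s$ is bounded. So (S.2) has a finite $s$th moment, and its terms tend to zero in $L^s$. By independence, $\mathbb E\|\Pi_n\mathbf k^\varsigma\|^s\to0$.

In part 2, (S.2) converges almost surely. For each $\delta>0$, the events $\{\|\Pi_{i-1}\mathbf k^\varsigma\|>\delta,\ \sigma_i=\varsigma,\ G_i>\epsilon\}$ therefore occur finitely often. Lévy's conditional Borel–Cantelli lemma gives $\Pi_n\mathbf k^\varsigma\to0$ almost surely.

Let $V'$ be the span of all $L^j\mathbf k^\varsigma$ over the signs used. It is invariant under each $A_t$. Since $\Pi_nL^j\mathbf k^\varsigma\preceq\Pi_{n+j}\mathbf k^\varsigma$, the restriction $\Pi_n'$ of $\Pi_n$ to $V'$ tends to zero, in $L^s$ in part 1 and almost surely in part 2.

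For i.i.d. matrices with $\mathbb E\log^+\|A_1\|<\infty$, almost sure convergence of $A_1\cdots A_n$ to zero implies a negative top Lyapunov exponent (Bougerol and Picard, 1992, Lemma 3.4). In part 2 this gives $\mathbb E\log\|\Pi_n'\|<0$ for some $n$, and hence $\mathbb E\|\Pi_n'\|^s<1$ for some $s\le1/r$. In both parts we obtain $N(\|\Pi_n'\|)\le C\lambda^n$. Now

$$
\Pi_n=L^n+\sum_{i=1}^n\Pi_{i-1}(A_i-L)L^{n-i},
$$

and $A_i-L$ takes values in $V'$. Thus $N(\|\Pi_n\|)\le Cn\lambda^n$, and $\rho(rs)<1$.

For part 3, the set $\{p>0:\rho(p)<1\}$ is closed under decreasing $p$ by Jensen's inequality. It is open because $\Pi_n$ takes finitely many values. Part 1 identifies it as $(0,\kappa_Q)$ or $(0,\kappa_E)$. ∎

## S3 Proofs of Theorem 1 and Corollary 4.1

Clearly (c) implies (a).

**(a) implies (b).** Take any solution. Let $U_t'$ be i.i.d. uniform variables independent of the whole filtration, and set

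$$
U_t=F_t(Y_t-)+U_t'\{F_t(Y_t)-F_t(Y_t-)\},\qquad \mathcal G_t=\mathcal H_t\vee\sigma(U_i':i<t).
$$

Given $\mathcal G_t$, the variable $U_t$ is uniform and $Y_t=F_t^{-1}(U_t)$ almost surely (Rüschendorf, 2009). Since $U_t$ is $\mathcal G_{t+1}$-measurable, $(U_i)_{i\ge t}$ is i.i.d. and independent of $\mathcal G_t$. Put $B_t=1\{U_t\le\tau\}$ and $\mathcal B=\sigma(B_1,B_2,\dots)$. By (1.1),

$$
Y_t^-\ge B_tv_t,\qquad \mathbb E(Y_t^-\mid\mathcal G_t\vee\mathcal B)\ge B_tw_t. \tag{S.3}
$$

The first inequality and induction give

$$
(Y_t^-)^r\ge a_0Z_t(a^-). \tag{S.4}
$$

By Proposition 3.1, (a) therefore implies $p<\kappa_Q$.

Now let $p\ge1$. The map $x\mapsto(c_0+\sum_{j<t}c_j^-x_j^r)^{1/r}$ is convex on the nonnegative orthant. The second inequality in (S.3) and the conditional Jensen inequality give

$$
\{\mathbb E(Y_t^-\mid\mathcal B)\}^r\ge B_t\Big[c_0+\sum_{j<t}c_j^-\{\mathbb E(Y_{t-j}^-\mid\mathcal B)\}^r\Big].
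$$

By induction the left side is at least $c_0Z_t(c^-)$. A second use of Jensen's inequality yields

$$
\mathbb E|Y_t|^p\ge c_0^s\,\mathbb EZ_t(c^-)^s, \tag{S.5}
$$

so $p<\kappa_E$. Inequalities (S.3)–(S.5) do not use Assumption 1.

**(b) implies (c).** If $p<1$, let $v^\star=v$ and let $A_t$ be the matrices of benchmark Q. If $p\ge1$, let $v^\star=w$ and use benchmark E. By Proposition 3.1, we can fix $n$ with $\mathbb E\|A_n\cdots A_1\|^s<1$.

For $\epsilon\in(0,1)$, take the following independent variables:

- $B$ is Bernoulli$(\tau)$, and $I$ is Bernoulli$(\epsilon)$.
- $\zeta$ is normal, with $\mathbb P(\zeta\le0)=\tau$ and $\mathbb E(\zeta\mid\zeta\le0)=-1$.
- $X$ has a $C^\infty$ density with compact support in $(0,\epsilon)$.
- $W$ has mean one and a $C^\infty$ density with compact support in $(0,\infty)$. It satisfies $|W-1|\le\epsilon$ if $p\ge1$, and $\mathbb EW^p\le\epsilon$ if $p<1$.

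For $p<1$, such a $W$ is obtained by multiplying a smooth mean-one variable by $\delta+(1-\delta)I'/\delta$, where $I'$ is an independent Bernoulli$(\delta)$ variable and $\delta$ is small.

In a state with risk measures $v<w$, set

$$
Y=\begin{cases}-v+(w-v)\zeta,&I=1,\\ -v-(w-v)W,&I=0,\ B=1,\\ vX,&I=0,\ B=0.\end{cases}
$$

Given either value of $I$, we have $\mathbb P(Y\le-v)=\tau$ and $\mathbb E[Y1\{Y\le-v\}]=-\tau w$. The density is smooth, and the normal component bounds it below on bounded subsets of $\mathbb R\times K$. So this is a regular kernel.

Put $D=I(1+|\zeta|)+\epsilon+W1\{p<1\}$ and $D'=(1+D)^r-1$. Then $Y^-\le Bv^\star+Dw$ and $Y^+\le Dw$. Since $x^r$ is convex and $v^\star\le w$,

$$
(Y^-)^r\le B(v^\star)^r+D'w^r,\qquad (Y^+)^r\le D'w^r.
$$

With $\mathbf k=\mathbf k^-+\mathbf k^+$ and $\tilde A_t=A_t+D_t'\mathbf k\,\ell_e$, it follows that

$$
S_{t+1}\preceq\tilde A_tS_t+c_0(1+D_t')\mathbf k.
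$$

As $\epsilon\to0$ we have $\mathbb ED^p\to0$. Since $D'\le C(D+D^r)$, also $\mathbb E(D')^s\to0$. The $A_t$ are bounded and the $D_t'$ are independent. Expanding the product therefore shows that $\mathbb E\|\tilde A_n\cdots\tilde A_1\|^s<1$ for small $\epsilon$. Because $\tilde A_t$ preserves $K$, the state is dominated by an affine recursion that satisfies (S.1). Finally $|Y|\le(1+D)w$, so Lemma S1 gives (c).

**Strict stationarity.** If $\kappa_Q>0$, then $\kappa^*>0$ and (c) supplies a stationary solution. Conversely, by (S.4) and (2.3), the state of any solution dominates that of benchmark Q started from zero. A stationary solution makes the latter tight, and Proposition 3.1 gives $\kappa_Q>0$. ∎

**Proof of Corollary 4.1.** Necessity follows from (S.4), which uses only the quantile equation. For sufficiency, add the ES equation with $c_0=a_0+1$ and $c_j^\pm=a_j^\pm$. Then $\kappa^*=\kappa_E=\kappa_Q$, and Theorem 1 applies. ∎

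## S4 Proof of Theorem 2

**Step 1: benchmark H belongs to the class.** Its conditional density is symmetric. It equals $(1-2\tau)/(2v)$ on $(0,v)$ and $\tau h\{(y-v)/(w-v)\}/(w-v)$ for $y>v$. Assumption 2 gives $w\ge\chi v$, which is exactly the condition for this density to be nonincreasing on $(0,\infty)$. Its quantile is $-v$, its ES is $-w$, and (U3) holds with equality. The "only if" statements in parts 1 and 2 now follow from Proposition 3.1.

**Step 2: a one-step comparison.** Let $Y$ have a law $F$ that satisfies (U1)–(U3) and has risk measures $(v,w)$. Let $Y_H$ have the benchmark law with the same risk measures. We claim that for all $x,\alpha,\alpha'\ge0$,

$$
\mathbb E(x+\alpha Y^-+\alpha'Y^+)^p\le\mathbb E(x+\alpha Y_H^-+\alpha'Y_H^+)^p. \tag{S.6}
$$

Since $Y^-Y^+=0$, the left integrand equals $(x+\alpha Y^-)^p+(x+\alpha'Y^+)^p-x^p$. By (U2) and the symmetry of $Y_H$, it suffices to treat $\alpha'=0$.

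Write the expectation as an integral over quantile levels $u$. By (U1), $F$ is continuous on $(-\infty,0)$, so $F(-v)=\tau$. Convexity also gives

$$
F(y)\le\tau+(1/2-\tau)(1+y/v),\qquad -v\le y<0.
$$

The right side is the distribution function of $Y_H$ on that interval. Hence, for $u>\tau$, the negative part of the $u$-quantile of $Y$ is at most that of $Y_H$. For $u\le\tau$ we have $Y^-=v-(w-v)\zeta$, and (U3) bounds this part of the integral. This proves (S.6).

**Step 3: iteration.** The argument is in the spirit of the propagation of stochastic orders in Bellini et al. (2014). Let $\Psi_k(S)$ be the value of $\mathbb E\|S_{k+1}\|^p$ for benchmark H started from $S$. By (3.1) and the additivity of the norm on $K$, the map

$$
y\mapsto\Psi_k(LS+y^-\mathbf k^-+y^+\mathbf k^+)
$$

is a mixture of the functions in (S.6). Every solution in $\mathcal U_{p,H}$ therefore satisfies $\mathbb E\{\Psi_k(S_{t+1})\mid\mathcal H_t\}\le\Psi_{k+1}(S_t)$. By induction,

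$$
\mathbb E(\|S_{n+1}\|^p\mid\mathcal H_1)\le\Psi_n(S_1).
$$

If $\rho_H(p)<1$, then (S.1) holds for the benchmark, and so for the whole class. Taking $x=0$ and $\alpha=\alpha'=1$ in (S.6) gives $\mathbb E(|Y_t|^p\mid\mathcal H_t)\le Cw_t^p$. Together with Lemma S1, this completes part 1.

**Step 4: moments of order at most one.** Under (U1), the standardized exceedance has mean one and a nonincreasing density on $(0,\infty)$. By Khinchine's representation, it is distributed as $UX$, where $U$ is uniform on $(0,1)$ and $X\ge0$ is independent with mean two. For $p\le1$, Jensen's inequality gives $\mathbb E(x+UX)^p\le\mathbb E(x+2U)^p$. This is (U3) for uniform $H$. Since (S.1) implies tightness from any initial law, part 2 follows.

**Step 5: the first moment.** For benchmark H started from zero, let $\mu_t=\mathbb EY_t^-=\mathbb EY_t^+$. Then

$$
\mu_t=\tau\,\mathbb Ew_t+\frac{1-2\tau}4\,\mathbb Ev_t=\mu_1+\sum_{j<t}g_j\mu_{t-j},
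$$

where $\mu_1>0$, $g_j\ge0$, and $\sum_jg_j$ is the left side of (4.1). This nondecreasing sequence is bounded if and only if $\sum_jg_j<1$. Proposition 3.1 gives part 3. ∎

## S5 Proof of Theorem 3

**Step 1: part 1.** Start from a point in the support of $S_1$ and follow the path $Y_t=-v_t$. Along it, $v_{t+1}/v_t\to a+b>1$, and therefore $w_t/v_t\to c/(a+b-d)<1$. So $w_n<v_n$ for some $n$.

By continuity, the same holds whenever $S_1$ is close to the chosen point and $|Y_t+v_t|$ is small for all $t<n$. A quantile belongs to the support of its law, so this event has positive probability. This contradicts (1.1).

From now on, $a+b<c+d$.

**Step 2: the maps $\Phi_B$.** Suppose that $b>d$. Then $d<b<z<c+d$. Define $u_t=(cv_t-aw_t)/(c-a)$ and $\omega_u=(c\omega-a\omega')/(c-a)$. Direct calculation gives

$$
u_{t+1}=\omega_u+bu_t+(z-b)w_t,\qquad w_t-u_t=\frac{c(w_t-v_t)}{c-a}\ge0. \tag{S.7}
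$$

Each $\Phi_B$ is increasing, subadditive and positively homogeneous on $\mathbb R^2$, in the coordinatewise order. Write $\mathbf 1=(1,1)$. Let $M_{i,n}$ be the second coordinate of $\Phi_{B_n}\circ\cdots\circ\Phi_{B_{i+1}}(\mathbf 1)$, with $M_{n,n}=1$. Along any orbit of $\mathbf 1$, the ratio of the first coordinate to the second lies in $[\gamma,1]$, where $\gamma=(z-b)/(c+d)$. This gives the first pair of inequalities below, and Fekete's lemma then gives the second for every $q>0$:

$$
\gamma M_iM_{i,n}\le M_n\le M_iM_{i,n},\qquad \tilde\rho(q)^n\le\mathbb EM_n^q\le\gamma^{-q}\tilde\rho(q)^n. \tag{S.8}
$$

The bounds (4.2) follow from $\Phi_B(\mathbf 1)\ge z\mathbf 1$ and $\tilde\rho(p)\le\mathbb EM_1^p$.

**Step 3: sufficiency in parts 2 and 3.** Put $\underline v=\omega/(c+d-a-b)$ and $\mathcal X=\{(v,w):v\ge\underline v,\ w\ge v+\omega'\}$. Write $\tilde v=v-\underline v$ and $\tilde w=w-\underline v$. Let $W$ have mean one and support $[0,1+\epsilon]$, independently of $B$. In a state $(v,w)\in\mathcal X$, set

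$$
Y=\begin{cases}-v-(w-v)W,&B=1,\\ \underline v,&B=0\ \text{in part 2},\\ \underline v+(b\tilde v-d\tilde w)^+/(c-a),&B=0\ \text{in part 3}.\end{cases}
$$

This law has quantile $-v$ and ES $-w$. Since $|Y|\ge\underline v$, the next state $(v',w')$ has $v'\ge(c+d)\underline v>\underline v$. Also

$$
w'-v'=\omega'+d\tilde w-b\tilde v+(c-a)(|Y|-\underline v).
$$

For $B=0$ this is at least $\omega'$. For $B=1$ it equals

$$
\omega'+(c+d-a-b)\tilde v+\{d+(c-a)W\}(w-v).
$$

The term in braces is positive at $W=0$ and at $W=1$, so it is nonnegative on $[0,1+\epsilon]$ for small $\epsilon$. Hence $\mathcal X$ is invariant.

In part 2, $w'\le C+(1+\epsilon)(d+cB)w$. In part 3, if $B=0$ and the positive part is nonzero, then $w'-v'=\omega'$, and (S.7) gives $w'=u'+c\omega'/(c-a)$. In all cases of part 3, therefore,

$$
((u')^+,w')\le(1+\epsilon)\Phi_B(u^+,w)+C\mathbf 1.
$$

From a fixed initial state this yields $w_{n+1}\le C\sum_{i=0}^n(1+\epsilon)^{n-i}M_{i,n}$.

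In either part, the stated condition makes $\mathbb Ew_t^p$ bounded for small $\epsilon$. The chain is Feller on the closed set $\mathcal X$. By the Krylov–Bogolyubov theorem and Fatou's lemma, it has an invariant law with $\mathbb Ew_t^p<\infty$. Since $b,d<1$, the two-sided stationary chain satisfies (2.1). Since $|Y_t|\le C(1+w_t)$, it is the required solution.

**Step 4: necessity in part 2.** This follows from (S.5), Proposition 3.1 and (3.2).

**Step 5: if $\tilde\rho(p)\ge1$, then $\tilde\rho(p-1/2)<\tilde\rho(p)$.** For $\tilde\rho(p)>1$ this follows from Jensen's inequality. Suppose that $\tilde\rho(p)=1$ and, for a contradiction, that $\tilde\rho(q)\ge1$ with $q=p-1/2$. By (S.8), for $R>1$,

$$
1\le\mathbb EM_n^q\le2^{-q}+R^q\,\mathbb P(1/2\le M_n\le R)+\gamma^{-p}R^{-1/2}.
$$

For large $R$, the probability on the right is therefore bounded away from zero, uniformly in $n$.

We contradict this with the antichain argument of Erdős (1945). Divide time into blocks of length $k$, and call a block constant if its $B_t$ are all equal. Over a block, $M_{i,i+k}$ equals $z^k$ if all the $B_t$ are zero, and is at least $(c+d)^k$ if all are one. By (S.8), switching a constant block from zeros to ones multiplies $M_n$ by at least $\gamma^2\{(c+d)/z\}^k$. Choose $k$ so that this factor exceeds $2R$.

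Condition on the positions of the constant blocks and on all the $B_t$ outside them. The values of the constant blocks are then i.i.d. nondegenerate Bernoulli variables. The configurations with $1/2\le M_n\le R$ form an antichain. The inequality of Lubell (1966) states that $\sum_{A}\binom{l}{|A|}^{-1}\le1$ over any antichain of subsets of an $l$-element set. So the conditional probability is at most the largest point mass of the corresponding binomial law. This tends to zero, because the number of constant blocks tends to infinity. This is the desired contradiction.

**Step 6: necessity in part 3.** Suppose that $\tilde\rho(p)\ge1$ and that a stationary solution has $\mathbb E|Y_t|^p<\infty$. Then $\mathbb Ew_t^p<\infty$ by (S.3).

We first note that $u_1$ is unbounded above. Given $\mathcal H_1$, any finite run with $|Y_t|\ge w_t$ has positive probability. Along such a run $w_t\ge(c+d)^{t-1}c_0$, so $u_t$ becomes arbitrarily large by (S.7). Stationarity gives the claim.

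Let bars denote conditional expectations given $\mathcal H_1\vee\mathcal B$. By (S.3) and (S.7),

$$
\Phi_{B_t}(\bar u_t,\bar w_t)\le(\bar u_{t+1},\bar w_{t+1})+|\omega_u|\mathbf 1.
$$

Iterate this inequality, using $(u_1,w_1)\ge u_1\mathbf 1$ and (S.8). On $\{u_1>0\}$ we obtain

$$
\bar w_{n+1}\ge u_1M_n-|\omega_u|\sum_{i=1}^nM_{i,n}\ge M_n\big(u_1-|\omega_u|\Sigma_n/\gamma\big),\qquad \Sigma_n=\sum_{i=1}^nM_i^{-1}. \tag{S.9}
$$

Let $\mathbb P_n$ be the probability with density $M_n^p/\mathbb EM_n^p$. By (S.8) and Step 5, for $i\le n$,

$$
\mathbb E_nM_i^{-1/2}\le\frac{\mathbb EM_i^{p-1/2}\;\mathbb EM_{i,n}^p}{\mathbb EM_n^p}\le C\lambda^i.
$$

Thus $\mathbb E_n\Sigma_n^{1/2}\le C$, and $M_n\to\infty$ in $\mathbb P_n$-probability. Choose $R$ with $\mathbb P_n(\Sigma_n\le R)\ge3/4$ for all $n$.

The event $\mathcal E=\{u_1>1+|\omega_u|R/\gamma\}$ has positive probability and is independent of $\mathcal B$. By (S.9) and $\mathbb EM_n^p\ge1$, for every $y$ and all large $n$,

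$$
\mathbb E\big[\bar w_{n+1}^p1\{\bar w_{n+1}>y\}\big]\ge\mathbb P(\mathcal E)\,\mathbb EM_n^p\;\mathbb P_n(\Sigma_n\le R,\ M_n>y)\ge\mathbb P(\mathcal E)/2.
$$

However, $\bar w_{n+1}^p$ is at most a conditional expectation of $w_{n+1}^p$, and the variables $w_{n+1}^p$ are identically distributed and integrable. So $\{\bar w_{n+1}^p\}$ is uniformly integrable, which contradicts the last display. ∎

## References

Barlow, R. E. and Proschan, F. (1975). *Statistical Theory of Reliability and Life Testing*. Holt, Rinehart and Winston.

Bellini, F., Pellerey, F., Sgarra, C. and Yasaei Sekeh, S. (2014). Comparison results for GARCH processes. *Journal of Applied Probability* 51. arXiv:1204.3786.

Bougerol, P. and Picard, N. (1992). Strict stationarity of generalized autoregressive processes. *Annals of Probability* 20, 1714–1730.

Cai, P., Tan, K. M. and He, X. (2026). Estimation and inference for the joint autoregressive quantile-expected shortfall model. arXiv:2610.25730.

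Engle, R. F. and Manganelli, S. (2004). CAViaR: Conditional autoregressive value at risk by regression quantiles. *Journal of Business & Economic Statistics* 22, 367–381.

Erdős, P. (1945). On a lemma of Littlewood and Offord. *Bulletin of the American Mathematical Society* 51, 898–902.

Fissler, T. and Ziegel, J. F. (2016). Higher order elicitability and Osband's principle. *Annals of Statistics* 44, 1680–1707.

Gatta, F., Lillo, F. and Mazzarisi, P. (2024). CAESar: Conditional autoregressive expected shortfall. arXiv:2407.06619.

Hairer, M. and Mattingly, J. C. (2011). Yet another look at Harris' ergodic theorem for Markov chains. In *Seminar on Stochastic Analysis, Random Fields and Applications VI*, 109–117. Birkhäuser.

Hecq, A. and Sun, L. (2021). Adaptive random bandwidth for inference in CAViaR models. arXiv:2102.01636.

Kesten, H. (1973). Random difference equations and renewal theory for products of random matrices. *Acta Mathematica* 131, 207–248.

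Lubell, D. (1966). A short proof of Sperner's lemma. *Journal of Combinatorial Theory* 1, 299.

Nelson, D. B. (1990). Stationarity and persistence in the GARCH(1,1) model. *Econometric Theory* 6, 318–334.

Patton, A. J., Ziegel, J. F. and Chen, R. (2019). Dynamic semiparametric models for expected shortfall (and Value-at-Risk). *Journal of Econometrics* 211, 388–413.

Rüschendorf, L. (2009). On the distributional transform, Sklar's theorem, and the empirical copula process. *Journal of Statistical Planning and Inference* 139, 3921–3927.

Taylor, J. W. (2019). Forecasting value at risk and expected shortfall using a semiparametric approach based on the asymmetric Laplace distribution. *Journal of Business & Economic Statistics* 37, 121–133.

Zhu, Q., Tan, S., Zheng, Y. and Li, G. (2023). Quantile autoregressive conditional heteroscedasticity. *Journal of the Royal Statistical Society, Series B* 85, 1099–1127.
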